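# Lossless Learning of LTL Policies for Continuous-Space Systems via Relaxed Labelling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much data is needed to synthesise policies for linear temporal logic (LTL) on unknown continuous-state stochastic systems. Kazemi and Soudjani enlarge the labelled regions by a margin $r$ to speed up learning, and reduce $r$ to zero at the end. We show that this margin decides whether learning is possible at all. For Lipschitz, incrementally stabilisable systems and any $r>0$, one finite data set serves every formula and every labelling. It yields a deterministic finite-memory policy whose probability of satisfying the $r$-relaxed specification is at least the optimal probability of the original one. There is no additive error, and the sample size depends on no formula, horizon or mixing time. We find the optimal dependence on $r$ for learning from a simulator and for learning from paths. For $r=0$, we give a 4-dim stable linear system on which no learner converges, and a 13-dim one on which no algorithm converges even with the model known.

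## 1 Introduction

**Motivations.** Reinforcement learning (RL) for LTL on continuous spaces aims to turn finitely many observations into a policy with a guarantee over an infinite horizon. The obstacle is that small errors persist. A policy that takes an unnoticed risk at every step violates a safety requirement with probability one.

Kazemi and Soudjani [1] extend the reachability reward of [2] to continuous spaces. Assuming a bound on the expected number of accepting visits, they prove that the optimal reward converges to the optimal satisfaction probability. This concerns exact optimal values and leaves open what can be learned from data. They also introduce *relaxed labelling functions*, which expand every labelled region by $r$, as a heuristic against sparse rewards. We ask what can be guaranteed for $r>0$, and what remains at $r=0$.

**Related Works.** On finite Markov decision processes (MDPs), only finite-horizon formulas are probably approximately correctly (PAC) learnable without prior knowledge [3,4]. PAC bounds for full LTL allow an additive error and depend on a minimum transition probability [5] or a recurrence time [6]. Optimal policies for finite MDPs can be learned in the limit [7].

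On continuous spaces, the guarantees in [8] are for finite horizons, and the asymptotically optimal abstractions in [9,10] treat finite-trace formulas. Model learning in the 1-Wasserstein distance is analysed in [11] for discounted and average costs. The abstractions in [12] handle $\omega$-regular properties of a known model and are complete up to a perturbation of its dynamics.

We use several existing ideas. Our game is a set-valued abstraction in the sense of [13]. Tracking by an interface feedback, sharing noise between two models and absorbing the error in the labels come from approximate simulation [14,15,16]. There the interface is part of the controller and is built from the model. Here it is unknown and occurs only in the proof. Our impossibility arguments are related to topological obstructions to consistent testing [17,18] and to undecidability results for stochastic hybrid systems [19].

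**Main Contributions.** Let $V(0)$ be the optimal probability of the original specification. We compute from data a policy $\hat\rho$ and a number $\hat V$ such that, with high confidence and for all specifications at once,
$$V(0)\le\hat V\le P^{\hat\rho}(\text{the $r$-relaxed specification holds}).$$
For $d$ state, $m$ input and $p$ noise coordinates, the required number of transitions is as follows. A tilde hides logarithmic factors.

| Setting | Number of transitions |
|---|---|
| Simulator, nonlinear dynamics | $\tilde\Theta\big(r^{-(d+m+\max(p,2))}\big)$ |
| Simulator, linear dynamics, independent noise coordinates | $\tilde O\big((d+m)^3r^{-2}\big)$ |
| Paths from one initial state, contractive dynamics | $\exp\big(\Theta(\log^2(1/r))\big)$ |
| $r=0$, stable linear dynamics, uniform noise | no learner converges |

To our knowledge, this is the first finite-sample guarantee for full LTL that loses no satisfaction probability. The last row shows that the convergence theorem of [7] has no counterpart for these continuous-state systems.

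**Organisation.** Section 2 states the problem. Section 3 shows that a model accurate for one step suffices for all of LTL. Section 4 derives the sample complexity. Section 5 treats $r=0$ in two case studies. All proofs are in the appendix.

## 2 Preliminaries and Problem Statement

We write $|\cdot|$ for the infinity norm and $x_+=\max(x,0)$. The expansion $A^{+r}$ of a set $A$ consists of the points of the ambient space within distance $r$ of some point of $A$. For probability measures, $W_\infty(\mu,\nu)\le\delta$ means that there are $X\sim\mu$ and $Y\sim\nu$ with $|X-Y|\le\delta$ almost surely.

### 2.1 Controlled Markov Processes

Let $\mathcal S\subset\mathbb R^d$ and $\mathcal U\subset\mathbb R^m$ be closed, with $\mathcal U$ possibly finite, and put $\mathcal Z=\mathcal S\times\mathcal U$. We consider controlled Markov processes (CMPs)
$$s_{t+1}=F(s_t,u_t,w_t),$$
where $F:\mathcal Z\times[0,1]^p\to\mathcal S$ is an unknown Borel map. The $w_t$ are unobserved, independent and uniform on $[0,1]^p$. Other noise laws are absorbed into $F$. We write $T(z)$ for the law of $F(z,w)$.

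We fix a compact workspace $K=K_{\mathcal S}\times K_{\mathcal U}\subset\mathcal Z$ and an initial state $s_0\in K_{\mathcal S}$. A state is *reachable* if some finite sequence of inputs and noise values leads to it from $s_0$. A policy $\rho$ may be randomised and history dependent. It induces a law $P^\rho$ on paths $(z_t)_{t\ge0}$, where $z_t=(s_t,u_t)$.

**Assumption 1.** $|F(z,w)-F(z',w)|\le\ell|z-z'|$ for all $z,z',w$, where $\ell\ge1$.

**Assumption 2 (incremental stabilisability).** There are $\gamma\ge1$ and a Borel map $\kappa:\mathcal S\times\mathcal Z\to\mathcal U$ with the following property for all $n\ge0$, $e\in(0,1/\gamma]$ and noise values $w_t$. Suppose $z_t=(x_t,v_t)\in K$ and $\tilde s_t\in\mathcal S$, $t\le n$, satisfy $|\tilde s_0-x_0|\le e$ and
$$x_{t+1}=F(z_t,w_t),\qquad |\tilde s_{t+1}-F(\tilde s_t,\kappa(\tilde s_t,z_t),w_t)|\le e\qquad(t<n).$$
Then $|(\tilde s_n,\kappa(\tilde s_n,z_n))-z_n|\le\gamma e$.

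**Assumption 3.** $|F(z,w)-F(z,w')|\le\ell|w-w'|$ for all $z,w,w'$.

The learner knows $p$, $\ell$ and $\gamma$. It does not know $F$ or $\kappa$.

Assumption 2 holds with $\gamma=c/(1-\lambda)$ if there are $\lambda<1$ and a norm with $|x|\le\|x\|\le c|x|$ such that
$$\|F(\tilde s,\kappa(\tilde s,x,v),w)-F(x,v,w)\|\le\lambda\|\tilde s-x\|,\qquad|\kappa(\tilde s,x,v)-v|\le\|\tilde s-x\|.$$
This covers contractive systems, with $\kappa=v$. It also covers all stabilisable linear systems with $\mathcal U=\mathbb R^m$, with $\kappa=v+G(\tilde s-x)$ for a stabilising gain $G$.

Assumption 3 holds, for example, for additive noise whose coordinates are independent and each supported on an interval with density bounded below. The noise may enter only some coordinates, so $T(z)$ need not have a density.

### 2.2 Relaxed Specifications

A *task* consists of an LTL formula $\psi$ over a finite alphabet $\Sigma$ and cells $Z_\sigma\subset K$, $\sigma\in\Sigma$. The cells are Borel or, more generally, analytic. For $r\ge0$ define
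$$\mathsf{Sat}_r=\big\{(z_t)_t:\ \text{some word }\sigma_0\sigma_1\cdots\models\psi\text{ has }z_t\in Z_{\sigma_t}^{+r}\text{ for all }t\big\},$$
$$V(r)=\sup_\rho P^\rho(\mathsf{Sat}_r).$$
The set $\mathsf{Sat}_r$ is analytic, hence universally measurable. A labelling function $\mathsf L:K\to\Sigma$ gives the cells $Z_\sigma=\mathsf L^{-1}(\sigma)$. Then $\mathsf{Sat}_0$ says that the path stays in $K$ and satisfies $\psi$.

*Remark 1.* In [1], the positive normal form of $\psi$ is evaluated on the relaxed labelling $\mathsf L_r(z)=\{\sigma:z\in Z_\sigma^{+r}\}$. By monotonicity of that form, every path in $\mathsf{Sat}_r$ satisfies it, so our guarantees also hold in the sense of [1]. Our labels may refer to inputs, and input constraints are relaxed with the rest.

### 2.3 Problem Statement

**Problem 1 (Lossless Learning).** Given $r\in(0,\frac12]$ and $\beta\in(0,1)$, observe finitely many transitions. Then return, for each task, a policy $\hat\rho$ and a number $\hat V$. With probability at least $1-\beta$ over the data, all tasks must simultaneously satisfy
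$$V(0)\le\hat V\le P^{\hat\rho}(\mathsf{Sat}_r).\tag{1}$$

## 3 Augmented Model with Relaxed Specification

### 3.1 The Augmented Model

**Definition 1.** A *$\delta$-model* consists of:

- a finite set $\hat{\mathcal S}\subset\mathcal S$ with a point within $\delta$ of every reachable state in $K_{\mathcal S}^{+1}$;
- a finite set $\hat{\mathcal U}\subset\mathcal U$ with a point within $\delta$ of every input in $K_{\mathcal U}^{+1}$;
- for each $\hat z\in\hat{\mathcal S}\times\hat{\mathcal U}$, a discrete law $\hat T(\hat z)$ on $\mathbb R^d$, with finitely many atoms in every bounded set, such that $W_\infty(\hat T(\hat z),T(\hat z))\le\delta$.

By Strassen's theorem [20], the last inequality says that $T(\hat z)(A)\le\hat T(\hat z)(A^{+\delta})$ for all closed $A$. So a $\delta$-model only has to be correct for the one-step formula $\bigcirc a$, up to relaxation by $\delta$.

We augment the model with an adversary. Let $[s]$ be the point of $\hat{\mathcal S}$ nearest to $s$, with ties broken in a fixed order. The game starts at $\hat s_0=[s_0]$, and round $t$ has three steps.

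1. The controller chooses $\hat u_t\in\hat{\mathcal U}$. Put $\hat z_t=(\hat s_t,\hat u_t)$.
2. Chance draws $y_t\sim\hat T(\hat z_t)$. If $\operatorname{dist}(y_t,K_{\mathcal S})>r$, the controller loses.
3. The adversary chooses $\hat s_{t+1}\in\hat{\mathcal S}$ with $|\hat s_{t+1}-y_t|\le(\ell+2)\delta$. If there is no such point, the controller wins.

The controller wins an infinite play if $(\hat z_t)_t\in\mathsf{Sat}_{r-\delta}$.

### 3.2 The Product Game

Take a Büchi automaton for $\psi$ and let it read a subset of $\Sigma$ by guessing one of its letters. Determinisation [21] gives a parity automaton with state set $Q$, depending only on $\psi$. On reading $\mathsf L_{r-\delta}(\hat z_0)\mathsf L_{r-\delta}(\hat z_1)\cdots$, it accepts exactly the winning infinite plays.

The product with this automaton is a finite turn-based stochastic parity game. Such a game has a value, and each player has a deterministic memoryless strategy that guarantees the value against every randomised, history-dependent opponent [22].

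Let $\hat V$ be the value at the initial vertex. Let $\pi:\hat{\mathcal S}\times Q\to\hat{\mathcal U}$ be a memoryless strategy guaranteeing it. The policy $\hat\rho$ applies $u_t=\pi([s_t],q_t)$ and updates the automaton state $q_t$ by reading $\mathsf L_{r-\delta}([s_t],u_t)$. It is deterministic and has memory $Q$.

**Theorem 1.** *Suppose Assumption 1 holds. Take $r\in(0,\frac12]$, a $\delta$-model with $0<\delta\le r/(2\ell+3)$, and any task.*

*(i) We have $\hat V\le P^{\hat\rho}(\mathsf{Sat}_r)$.*

*(ii) If Assumption 2 holds and*
$$\delta\le\delta_r:=\frac{r}{(\gamma+1)(2\ell+3)},$$
*then also $V(0)\le\hat V$.*

Part (i) makes $\hat V$ a valid lower bound without any stability assumption.

For part (ii), consider a controller who knows $F$ and $\kappa$. She can simulate any policy on the true system and keep the play close to the simulated path at all times. This bounds the value of the game from below. The learner cannot implement her strategy. Memoryless determinacy, however, supplies a strategy that is at least as good and is computed from the game alone. In this way the whole model error is absorbed by the labels.

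## 4 Learning for Policy Synthesis

### 4.1 Learning from a Simulator

A simulator returns an independent sample of $T(z)$ for a chosen $z$. The next lemma is a form of the matching bound of [23,24]. We include their dyadic argument to make the dependence on $\beta$ explicit.

**Lemma 1.** *Let $k=2^J$ with $J\ge1$, and let $n\ge12p^2J^2k^{\max(p,2)}\ln(4k^p/\beta)$. With probability at least $1-\beta$, the empirical law of $n$ independent uniform points of $[0,1]^p$ is within $2/k$ of the uniform law in $W_\infty$.*

**Algorithm 1 (Lossless Learning).**

1. Put $\delta=\delta_r$. Choose maximal $\delta$-separated subsets $\hat{\mathcal S}$ of $K_{\mathcal S}^{+1}$ and $\hat{\mathcal U}$ of $K_{\mathcal U}^{+1}$.
2. Take $n$ from Lemma 1, with the least $k\ge2\ell/\delta$ and with $\beta/(|\hat{\mathcal S}||\hat{\mathcal U}|)$ in place of $\beta$.
3. For each $\hat z$, let $\hat T(\hat z)$ be the empirical law of $n$ simulated successors.
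4. Given a task, solve the product game and return $\hat\rho$ and $\hat V$.

**Theorem 2.** *(i) Under Assumptions 1–3, Algorithm 1 solves Problem 1 with at most*
$$C\,r^{-(d+m+\max(p,2))}\log^2(1/r)\,\log\frac1{r\beta}$$
*transitions. The constant $C$ depends only on $d,m,p,\ell,\gamma$ and the diameter of $K$. For finite $\mathcal U$, the factor $r^{-m}$ can be replaced by $|\mathcal U|$.*

*(ii) The exponent is optimal for all $d,m,p\ge1$, already with $\ell=2$ and $\gamma=2d$. As $r\to0$, a budget of $\Omega(r^{-(d+m+\max(p,2))})$ transitions is needed to output a number in $[V(0),V(r)]$ with probability $2/3$. This holds even for adaptive learners that know the task in advance.*

For linear systems the exponential dependence on the dimension disappears.

**Corollary 1.** *Let $\mathcal Z=\mathbb R^{d+m}$ and $F(s,u,w)=As+Bu+(\omega_1(w^1),\dots,\omega_d(w^d))$, with $A$, $B$ and the functions $\omega_i$ unknown. Under Assumptions 1–3, Problem 1 can be solved with $\tilde O\big((d+m)^3\ell^4\gamma^2r^{-2}\big)$ transitions.*

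*Example 1.* Neither Assumption 2 nor Assumption 3 can be dropped from Theorem 2. Let $s_0=0$, and let the task be to stay in $[0,1]$. Compare $F=s$ with $F=s+(\eta-w)_+$, or compare $F=0$ with $F=2\cdot\mathbf 1_{\{w\le\eta\}}$. In each pair the first system has $V(0)=1$ and the second has $V(r)=0$. Yet $N$ transitions distinguish them with probability at most $N\eta$, and $\eta>0$ is arbitrary.

For arbitrary noise, the guarantee still holds after an unknown finite time.

**Corollary 2.** *Under Assumptions 1 and 2 alone, and for any $r\in(0,\frac12]$ and any task, a learner can output policies $\hat\rho_N$ after $N$ transitions such that, almost surely, $P^{\hat\rho_N}(\mathsf{Sat}_r)\ge V(0)$ for all large $N$.*

### 4.2 Learning from Paths

We now allow the learner only to apply inputs and to reset the system to $s_0$.

**Theorem 3.** *Let $K=\mathcal Z$ be compact and let Assumptions 1 and 3 hold. Suppose $|F(s,u,w)-F(s',u,w)|\le\lambda|s-s'|$ for a known $\lambda\in(0,1)$. Then Problem 1 can be solved from paths with $\exp\big(O(\log^2(1/r))\big)\log(2/\beta)$ transitions. For $\beta=1/3$, a budget of $\exp\big(\Omega(\log^2(1/r))\big)$ is necessary as $r\to0$, even for $d=p=1$ and $\lambda=3/4$.*

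### 4.3 Optimality along the Sequence of Relaxations

The procedure of [1] visits several relaxation degrees. One data set serves all of them, and at almost every degree it gives near-optimality in the ordinary sense.

**Corollary 3.** *Suppose $Z_\sigma^{+a_0}\subset K$ for all $\sigma$, and (1) holds for all tasks. For $a\in[r,a_0]$, let $\hat\rho_a$ be the policy returned for the cells $Z_\sigma^{+(a-r)}$. Then*
$$V(a)-P^{\hat\rho_a}(\mathsf{Sat}_a)\le g_r(a):=V(a)-V(a-r),\qquad\int_r^{a_0}g_r(a)\,da\le r.$$
*As $r\to0$, we have $g_r(a)\to0$ for all but countably many $a$, and $g_r(a)=O(r)$ for almost every $a$.*

## 5 Case Studies

We now show that the final step to $r=0$ cannot be made convergent in general. Both case studies use the linear system
$$x^-_{t+1}=w^{(1)}_t,\qquad x^+_{t+1}=w^{(2)}_t,\qquad o_{t+1}=w^{(5)}_t,$$
$$y^-_{t+1}=x^-_t+\theta-w^{(3)}_t,\qquad y^+_{t+1}=x^+_t+\theta+w^{(4)}_t.\tag{2}$$
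Here $x^\pm\in[0,1]^k$, $y^\pm\in[-1,3]^k$, $o\in[0,1]$, and $\theta\in[0,1]^k$ is a parameter. All noise coordinates are independent and uniform on $[0,1]$. The input $u\in\{0,1\}$ affects only the labels. We take $K=\mathcal Z$ and $s_0=0$.

The state matrix squares to zero and the kernel has a bounded density. Assumptions 1–3 hold with $\ell=1$ and $\gamma=2$, so Theorem 2 applies for every $r\in(0,\frac12]$.

Exact labels can make the noise of (2) carry out a computation. A *program* has finitely many locations, an initial configuration $(l_0,\xi_0)$ and finitely many edges $(l,G,\varphi,l')$. Each guard $G\subset\mathbb R^k$ is an open box, and each update $\varphi$ acts on every coordinate by an increasing affine map. An edge leads from $(l,\xi)$ to $(l',\varphi(\xi+\theta))$ if $\xi+\theta\in G$. We require all reachable $\xi$ to lie in $(0,1)^k$. For a target $c\in\mathbb R$, put
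$$\mathrm{gap}=\inf\{|\xi^1+\theta^1-c|:\ (l,\xi)\text{ reachable}\}.$$

Split $[0,1]$ into equal intervals, one per location, and let $\mathrm{loc}(o)$ be the location whose interval contains $o$. Define the following propositions, with inequalities read coordinatewise.

- $\mathsf{at}_l$: $\mathrm{loc}(o)=l$.
- $\mathsf{init}$: $\mathrm{loc}(o)=l_0$ and $x^-\le\xi_0\le x^+$.
- $\mathsf{from}_l$: some edge $(l,G,\varphi,\mathrm{loc}(o))$ has $y^-,y^+\in G$, $x^-\le\varphi(y^-)$ and $\varphi(y^+)\le x^+$.
- $\mathsf{bet}$: $u=1$.
- $\mathsf{ok}$: $(y^-)^1\ge c-1$ and $(y^+)^1\le c+1$.

Each holds on a finite union of polyhedra. Put $\mathsf{step}=\bigvee_l(\mathsf{at}_l\wedge\bigcirc\mathsf{from}_l)$ and $\chi=(\neg\mathsf{bet}\,\mathsf U\,\mathsf{init})\vee\square\neg\mathsf{bet}$, and define
$$\psi_*=\chi\wedge\square(\neg\mathsf{step}\to\bigcirc\chi)\wedge\square(\mathsf{bet}\to\bigcirc\mathsf{ok})\wedge\square\lozenge\mathsf{bet}.$$
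The controller must bet infinitely often. It may bet only when the recent noise has traced a run of the program in interval arithmetic.

**Lemma 2.** *The optimal probability of $\psi_*$ is $1$ if $\mathrm{gap}=0$, and $0$ otherwise.*

### 5.1 A System with One Unknown Parameter

Take $k=1$ and a single location, so that $o$ can be omitted and the state is 4-dim. The program rotates its register by $\theta$ modulo one.

**Theorem 4.** *There is a fixed task with polyhedral labels on this system for which no learner satisfies either of the following for every $\theta\in[0,1]$:*

- *its estimates $\hat V_N$ converge in probability to $V(0)$;*
- *the probabilities $P^{\hat\rho_N}(\mathsf{Sat}_0)$ of its policies converge in probability to $V(0)$.*

*The learner may use a simulator adaptively, may know everything except $\theta$, and need not be computable.*

### 5.2 A Fully Known System

Take $k=3$ and $\theta=0$, so that (2) is a single known 13-dim system.

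**Theorem 5.** *No algorithm takes an LTL formula and a rational polyhedral labelling of this system and always outputs a sequence of rationals converging to $V(0)$.*

In particular, no computable schedule of grid sizes, discount factors, horizons or reward parameters makes an approximation scheme converge on all these tasks. This is consistent with [1], whose convergence theorem concerns exact optimal values under an additional assumption.

## 6 Future Work

We showed that a positive relaxation degree makes full LTL learnable with no loss of probability, and that exact labels can prevent convergence altogether. Three limitations remain. The game is exponential in the dimension, even when the sample size is polynomial. Assumption 2 excludes unstable systems with finitely many inputs, such as the cart-pole of [1]. Paths must also stay in a bounded workspace, which typically has probability zero under unsaturated Gaussian noise. It would be useful to address these cases and to solve the game by model-free methods.

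## 7 Appendix

### 7.1 Proof of Theorem 1

For each $\hat z$, Definition 1 and the gluing of couplings give a joint law $C_{\hat z}$ of $(w,y)$ such that $w$ is uniform, $y\sim\hat T(\hat z)$, and
$$|y-F(\hat z,w)|\le\delta\quad\text{almost surely}.\tag{3}$$

In both parts we construct a random play on a larger probability space. One player follows a fixed strategy, the other makes legal moves, and $y_t$ has conditional law $\hat T(\hat z_t)$ given everything constructed earlier. Give the second player the randomised strategy defined by the conditional law of their move given the history of the play. By induction on the length of the history, the two strategies generate the law of the constructed play. The guarantee of the fixed strategy therefore applies to it.

**(i)** The controller follows $\pi$. In round $t$, draw $(w_t,y_t)\sim C_{\hat z_t}$, put $s_{t+1}=F(s_t,\hat u_t,w_t)$, and let the adversary choose $\hat s_{t+1}=[s_{t+1}]$. If the game ends, continue the real path under $\hat\rho$ with fresh noise. Each $w_t$ is uniform given the past, so the real path has law $P^{\hat\rho}$.

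We show by induction that $|s_t-\hat s_t|\le\delta$ while the game lasts, and that the adversary's moves are legal. The bound holds at $t=0$. If it holds at $t$, then Assumption 1 and (3) give
$$|s_{t+1}-y_t|\le(\ell+1)\delta.$$
Unless the controller loses in this round, $\operatorname{dist}(s_{t+1},K_{\mathcal S})\le r+(\ell+1)\delta\le1$. The state $s_{t+1}$ is reachable, so $|[s_{t+1}]-s_{t+1}|\le\delta$. Hence $|[s_{t+1}]-y_t|\le(\ell+2)\delta$, as required.

The adversary thus always has a move. With probability at least $\hat V$, the play is therefore infinite and lies in $\mathsf{Sat}_{r-\delta}$. On this event the real path is within $\delta$ of the play at all times, so it lies in $\mathsf{Sat}_r$.

**(ii)** Put $e=(2\ell+3)\delta$, so that $(\gamma+1)e\le r$. Fix any policy $\rho$, and let the adversary follow an optimal strategy. We construct the play together with a reference path $z_t=(x_t,v_t)$ starting at $x_0=s_0$. In round $t$:

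1. Draw $v_t$ from $\rho$, given the history of the reference path.
2. Put $\kappa_t=\kappa(\hat s_t,z_t)$, and let $\hat u_t$ be the point of $\hat{\mathcal U}$ nearest to $\kappa_t$.
3. Draw $(w_t,y_t)\sim C_{\hat z_t}$, and put $x_{t+1}=F(z_t,w_t)$.

If the game ends, continue the reference path under $\rho$ with fresh noise. The reference path has law $P^\rho$.

Consider an outcome on which the reference path lies in $\mathsf{Sat}_0$ and (3) holds in every round. Then $z_t\in K$ for all $t$. We show by induction that the controller loses in no round and that, while the game lasts, $\hat s_0,\dots,\hat s_n$ satisfy the hypotheses of Assumption 2.

For $n=0$ we have $|\hat s_0-x_0|\le\delta\le e$. Suppose the hypotheses hold up to $n$. Then $|(\hat s_n,\kappa_n)-z_n|\le\gamma e\le1$. Thus $\kappa_n\in K_{\mathcal U}^{+1}$ and $|\hat u_n-\kappa_n|\le\delta$. Since $e\ge2\delta$,
$$|\hat z_n-z_n|\le\gamma e+\delta\le r-\delta.\tag{4}$$

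Let $s'=F(\hat s_n,\kappa_n,w_n)$. Assumption 1 and (3) give $|y_n-s'|\le(\ell+1)\delta$. Assumption 2, applied to $\hat s_0,\dots,\hat s_n,s'$, gives $|s'-x_{n+1}|\le\gamma e$. Hence
$$\operatorname{dist}(y_n,K_{\mathcal S})\le\gamma e+(\ell+1)\delta\le r,$$
and the controller does not lose in round $n$. Every legal move of the adversary satisfies
$$|\hat s_{n+1}-s'|\le(\ell+2)\delta+(\ell+1)\delta=e.$$
This completes the induction.

So either the adversary runs out of moves, or the play is infinite and lies in $\mathsf{Sat}_{r-\delta}$ by (4). The controller wins in both cases. The adversary's strategy is optimal, so $P^\rho(\mathsf{Sat}_0)\le\hat V$. Taking the supremum over $\rho$ proves the claim. ∎

### 7.2 Proofs for Section 4

*Proof (Lemma 1).* Bisect the cube repeatedly, cycling through the coordinates. At level $j\le pJ$ there are $2^j$ boxes, and there are fewer than $2k^p$ boxes in total. Put $\Lambda=\ln(4k^p/\beta)$ and $\varepsilon_j=(3\Lambda2^j/n)^{1/2}\le\frac12$. By the Chernoff and union bounds, with probability at least $1-\beta$, every box of every level $j$ has empirical mass within $\varepsilon_j2^{-j}$ of $2^{-j}$.

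Let $\nu_j$ spread the empirical mass of each level-$j$ box uniformly over that box. Then $\nu_0$ is uniform, and $\nu_{pJ}$ is within $1/k$ of the empirical law.

In a level-$j$ box, the fraction $\alpha$ of the empirical mass lying in the first half satisfies $|\alpha-\frac12|\le\varepsilon_{j+1}$. The bisected side has length $2^{-i}$, where $i=\lfloor j/p\rfloor$. Monotone rearrangement along this side gives
$$W_\infty(\nu_j,\nu_{j+1})\le2^{-i}\varepsilon_{j+1}\le2\sqrt{3\Lambda/n}\;2^{(i+1)(p/2-1)}\le\frac1{pJk}.$$
Summing over the $pJ$ levels proves the claim. ∎

*Proof (Theorem 2).* **(i)** The map $F(\hat z,\cdot)$ is $\ell$-Lipschitz. By Lemma 1 and a union bound, with probability at least $1-\beta$ we have $W_\infty(\hat T(\hat z),T(\hat z))\le2\ell/k\le\delta$ for all $\hat z$. This event does not depend on the task, and on it Theorem 1 gives (1). The number of transitions is $n|\hat{\mathcal S}||\hat{\mathcal U}|$, where $|\hat{\mathcal S}|=O(r^{-d})$, $|\hat{\mathcal U}|=O(r^{-m})$ and $k=O(1/r)$.

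**(ii)** Take $\mathcal S=\mathbb R^d$, $\mathcal U=[0,1]^m$, $K=[0,2]^d\times\mathcal U$, $s_0=0$ and
$$F(s,u,w)=\big(f(s,u,w),s^1,\dots,s^{d-1}\big).$$
Every $f$ below is $\frac12$-Lipschitz in $(s,u)$ and $2$-Lipschitz in $w$. With $\kappa=v$, the largest tracking error $E$ up to a given time satisfies $E\le E/2+de$. So Assumption 2 holds with $\gamma=2d$.

The null system has $f_0=w^1$. Put $h=16r\le\frac16$. Choose $M=\Omega(r^{-(d+m)})$ disjoint open balls $B_j$ of radius $h$, with centres $c_j=(\bar s_j,\bar u_j)$, inside $[0,\frac12]^d\times[\frac23,1]^m$. For a learner with budget $N$, some $B_j$ receives at most $N/M$ queries in expectation under $f_0$.

We give two tasks. For each, we take such a $j$ and construct a system $f_j$ whose $V(0)$ exceeds the $V(r)$ of $f_0$. If the learner succeeds on both systems, the laws of its two transcripts differ by at least $\frac13$ in total variation.

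*First task.* Let $\psi=\lozenge a$, where $a$ means $s^1\ge1+2r$. With $\mathbf 1=(1,\dots,1)$, let
$$f_j(z,w)=w^1+\tfrac12\big(h-\max(|z-c_j|,|w-\mathbf 1|)\big)_+.$$
Under $f_0$ we always have $s^1\le1$, so $V(r)=0$.

Under $f_j$ all paths stay in $K$. Apply the input $\bar u_j$ forever. From any state, with probability bounded below, $d$ steps lead to within $h/4$ of $\bar s_j$ and the next noise value has $|w-\mathbf 1|\le h/8$. The following state then has $s^1\ge1+h/4$. Hence $V(0)=1$.

Run the learner on both systems with the same noise. The transcripts agree unless a query in $B_j$ has $|w-\mathbf 1|<h$. Thus $Nh^p/M\ge\frac13$.

*Second task.* Let $\psi=\neg b\,\mathsf U\,(b\wedge\bigcirc a)$, where $a$ means $s^1\ge\frac12$. Cells of letters containing $b$ require $u^1\ge\frac23$, and the other cells require $u^1\le\frac13$. Let
$$f_j(z,w)=w^1+\alpha(z)\min(w^1,1-w^1),\qquad\alpha(z)=(h-|z-c_j|)_+.$$
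On a path in $\mathsf{Sat}_r$, the first input with $u^1>\frac12$ is followed by $s^1\ge\frac12-r$. So $V(r)\le\frac12+r$ under $f_0$.

Under $f_j$, apply $u=0$ until the state is within $h/2$ of $\bar s_j$, which happens almost surely. Then apply $\bar u_j$ once and $u=0$ afterwards. At that step $\alpha\ge h/2$, so the probability of success is $1-\frac1{2(1+\alpha)}\ge\frac12+\frac\alpha4\ge\frac12+2r$.

A query in $B_j$ contributes
$$\tfrac{1+\alpha}2\ln(1+\alpha)+\tfrac{1-\alpha}2\ln(1-\alpha)\le\alpha^2\le h^2$$
to the Kullback–Leibler divergence of the null transcript from the alternative. Other queries contribute nothing. The chain rule and Pinsker's inequality give $Nh^2/M\ge\frac29$.

The two tasks together give $N=\Omega(Mh^{-\max(p,2)})$. ∎

*Proof (Corollary 1).* Take $\delta$ and the grids of Algorithm 1, and let $R>0$ bound the norm of all grid points. Put $\varepsilon=\delta/(2(d+m)+1)$. Query $z=0$ and $R$ times each of the $d+m$ unit vectors, $\tilde O(\ell^2/\varepsilon^2)$ times each. By Lemma 1 with $p=1$ and a union bound, with probability at least $1-\beta$ every empirical coordinate marginal is within $\varepsilon$ of the true one in $W_\infty$. The sample means are then accurate to $\varepsilon$.

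Differences of means give a matrix $\hat D$ whose entries are within $2\varepsilon/R$ of those of $[A\ B]$. Let $\hat T(\hat z)$ be the product of the empirical marginals at $0$, translated by $\hat D\hat z$. Coupling the coordinates independently gives
$$W_\infty(\hat T(\hat z),T(\hat z))\le\varepsilon+2(d+m)\varepsilon=\delta.$$
Apply Theorem 1. ∎

*Proof (Corollary 2).* Take $\delta$ and the grids of Algorithm 1. Let $\bar T(\hat z)$ be the law of $F(\hat z,w)$ rounded to $\delta\mathbb Z^d$. This is a $\delta$-model. Its product game is finite once the outcomes on which the controller loses at once are merged.

Query the grid points in turn and solve the game given by the empirical frequencies. Almost surely these frequencies converge and eventually have the correct supports. For fixed supports and a fixed pair of memoryless strategies, the winning probability is the probability of reaching a fixed union of bottom components of a finite Markov chain. It is therefore continuous in the transition probabilities.

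There are finitely many such pairs, and a memoryless strategy has a memoryless best response. So eventually every optimal memoryless strategy of the empirical game guarantees the value of the game of $\bar T$ from the initial vertex. Apply Theorem 1 to $\bar T$. ∎

*Proof (Theorem 3).* **Upper bound.** Assumption 2 holds with $\gamma=1/(1-\lambda)$. Put $\delta=\delta_r$, $\varepsilon=\delta/(4\ell)$ and $\varepsilon'=(1-\lambda)\varepsilon/(4\ell)$. Choose an $\varepsilon$-net $\mathcal N$ of $\mathcal S$ and an $\varepsilon'$-net $\hat{\mathcal U}$ of $\mathcal U$, both of size polynomial in $1/r$. Choose $H=O(\log(1/r))$ with $\lambda^H\operatorname{diam}\mathcal S\le\varepsilon/2$.

Run episodes of length $H+1$ with independent uniform inputs from $\hat{\mathcal U}$. A transition *counts* for $(\hat s,\hat u)\in\mathcal N\times\hat{\mathcal U}$ if it uses $\hat u$ and starts within $2\varepsilon$ of $\hat s$. Let $\hat{\mathcal S}$ consist of the $\hat s$ that have at least $n$ counted transitions for every $\hat u$. Let $\hat T(\hat s,\hat u)$ be the empirical law of the first $n$ successors.

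Whether a transition counts is decided before its noise is drawn. So the first $n$ counted noise values of each pair, padded with independent draws if necessary, are independent and uniform. By Lemma 1, some $n=\mathrm{poly}(1/r)\log(2/\beta)$ gives, with probability at least $1-\beta/2$,
$$W_\infty(\hat T(\hat z),T(\hat z))\le2\ell\varepsilon+\delta/2=\delta\qquad\text{for all }\hat z\in\hat{\mathcal S}\times\hat{\mathcal U}.$$

It remains to cover the reachable states. Let $\hat s\in\mathcal N$ be within $\varepsilon$ of a state $x$ reachable in $t$ steps. Replaying the last $\min(t,H)$ inputs and noise values from $s_0$ ends within $\varepsilon/2$ of $x$. Changing each of them by at most $\varepsilon'$ moves the endpoint by at most $2\ell\varepsilon'/(1-\lambda)=\varepsilon/2$. Thus an episode contains a transition counting for $(\hat s,\hat u)$ with probability at least
$$\big((\varepsilon')^p/|\hat{\mathcal U}|\big)^{H+1}=\exp\big(-O(\log^2(1/r))\big).$$
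By the Chernoff and union bounds, the stated budget puts every such $\hat s$ in $\hat{\mathcal S}$ with probability at least $1-\beta/2$. We then have a $\delta$-model, and Theorem 1 applies.

**Lower bound.** Take $\mathcal S=[0,2]$, one input, $s_0=0$, $h=4r\le1$ and the task $\lozenge(s\ge1+2r)$. Compare
$$F_0=\frac{s+w}2\qquad\text{with}\qquad F_1=F_0+\frac{(s-1+h)_+}4.$$
Under $F_0$ the state stays below $1$, so $V(r)=0$. The contraction $F_1(\cdot,1)$ has fixed point $1+4r$. So under $F_1$ a sufficiently long run of noise values near $1$ reaches the target from any state, and $V(0)=1$.

With the same noise, the two systems agree until the state exceeds $1-h$. Under $F_0$, at time $t$ of an episode,
$$1-s_t=2^{-t}+\sum_{i=1}^t2^{-i}(1-w_{t-i}).$$
Put $J=\lfloor\log_2(1/h)\rfloor$. Then $s_t>1-h$ requires $t\ge J$ and $1-w_{t-i}<2^{i-J}$ for $1\le i\le J$. Any given $J$ consecutive noise values have this property with probability $2^{-J(J-1)/2}$. A union bound over the $N$ transitions shows that $N\ge2^{J(J-1)/2}/3$, whatever the resets. ∎

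*Proof (Corollary 3).* Since $(Z_\sigma^{+(a-r)})^{+r}\subset Z_\sigma^{+a}$, inequality (1) gives $P^{\hat\rho_a}(\mathsf{Sat}_a)\ge V(a-r)$. The integral equals $\int_{a_0-r}^{a_0}V-\int_0^rV\le r$. Finally, $V$ is monotone, so it is continuous outside a countable set and differentiable almost everywhere. ∎

### 7.3 Proofs for Section 5

*Proof (Lemma 2).* Call time $t$ *certified* if $\mathsf{init}$ holds at some $t'\le t$ and $\mathsf{step}$ holds at $t',\dots,t-1$. This is determined by the states up to time $t$. The first two conjuncts of $\psi_*$ say exactly that every bet occurs at a certified time.

At a certified time there is a reachable configuration $(\mathrm{loc}(o_t),\xi)$ with $x_t^-\le\xi\le x_t^+$. This is clear when $\mathsf{init}$ holds. If it is true at $t$ and $\mathsf{step}$ holds at $t$, then (2) gives $y^-_{t+1}\le\xi+\theta\le y^+_{t+1}$. Both $y^\pm_{t+1}$ lie in the box $G$ of the edge witnessing $\mathsf{step}$, so $\xi+\theta\in G$. Monotonicity of $\varphi$ then gives $x^-_{t+1}\le\varphi(\xi+\theta)\le x^+_{t+1}$.

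Put
$$\Delta_t=\max\big(c-\theta^1-(x_t^-)^1,\ (x_t^+)^1+\theta^1-c\big).$$
At a certified time, $\Delta_t\ge\mathrm{gap}$. By (2), the conditional probability that $\mathsf{ok}$ fails at time $t+1$ then lies between $\min(1,\Delta_t)$ and $2\Delta_t$.

If $\mathrm{gap}>0$, the probability of surviving $n$ certified bets is at most $(1-\min(1,\mathrm{gap}))^n$. So every policy satisfies $\psi_*$ with probability zero.

Suppose $\mathrm{gap}=0$ and let $\varepsilon>0$. Choose a run $(l_i,\xi_i)_{i\le n}$ from the initial configuration with $|\xi_n^1+\theta^1-c|<\varepsilon/2$. Let $b\ge1$ bound the slopes of the updates, and put $\eta_i=(3b)^i\eta$. Consider a block of $n+1$ consecutive states, indexed by $i$, with these properties:

- $\mathrm{loc}(o_i)=l_i$;
- all coordinates of $\xi_i-x_i^-$ and $x_i^+-\xi_i$ lie in $[\eta_i,2\eta_i]$;
- all coordinates of $w^{(3)}$ and $w^{(4)}$ are at most $\eta_i$ in the transition from $i$ to $i+1$.

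Then $|y^\pm_{i+1}-(\xi_i+\theta)|\le3\eta_i$, so $|\varphi(y^\pm_{i+1})-\xi_{i+1}|\le\eta_{i+1}$ for the edge used by the run. For small $\eta>0$ the open guards contain $y^\pm_{i+1}$, and the block ends at a certified time with $\Delta<\varepsilon$.

These properties depend only on the $n+1$ noise vectors generating the block. They have positive probability, because every $\xi_i$ lies in $(0,1)^k$. Hence, almost surely and for every $\varepsilon>0$, there are infinitely many certified times with $\Delta_t<\varepsilon$.

For $j\ge1$, place the $j$-th bet at the next positive certified time with $\Delta_t<\varepsilon2^{-j}$. This policy bets infinitely often and violates $\psi_*$ with probability at most $2\varepsilon$. ∎

*Proof (Theorem 4).* Take $\xi_0=\frac12$ and $c=1$. One edge has guard $(0,1)$ and the identity update. The other has guard $(1,2)$ and subtracts $1$.

For irrational $\theta$, the run is infinite and dense in $(0,1)$, so $\mathrm{gap}=0$. For $\theta=i/q$ with $q$ odd, every $\xi+\theta$ lies in $\frac12+\mathbb Z/q$, so $\mathrm{gap}\ge1/(2q)$. By Lemma 2, the optimal probability $V_*(\theta)\in\{0,1\}$ of $\psi_*$ is $1$ in the first case and $0$ in the second.

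No estimator of $V_*$ is consistent for all $\theta$. Suppose one is, clip it to $[0,1]$, and let $E_N(\theta)$ be its expectation after $N$ queries. The answers to one query under $\theta$ and $\theta'$ differ by at most $2|\theta-\theta'|$ in total variation, so $E_N$ is continuous. The $G_\delta$ set
$$\{\theta:\ E_N(\theta)<\tfrac12\text{ for infinitely many }N\}$$
contains all rationals with odd denominator and is therefore dense. By the Baire category theorem it contains an irrational $\theta$. This contradicts $E_N(\theta)\to1$.

Now take the task $(\mathsf{bet}\wedge\bigcirc(x^-\le\frac12))\vee(\neg\mathsf{bet}\wedge\psi_*)$. Its optimal probability is $\max(\frac12,V_*)$, so consistent estimates of it would give consistent estimates of $V_*$.

A policy that bets at time zero with probability $\alpha$ falls short of the optimum by at least $\alpha/2$ if $V_*=1$, and by $(1-\alpha)/2$ if $V_*=0$. So asymptotically optimal policies would make $1-\alpha_N$ a consistent estimator of $V_*$. Both conclusions are impossible. ∎

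*Proof (Theorem 5).* From an index of a recursively enumerable set one can compute a deterministic three-counter machine that enumerates the set using counters 2 and 3 [25], and increments counter 1 for each new element. Counter 1 is unbounded exactly when the set is infinite.

Encode a counter value $n$ by the register value $2^{-n-1}$. Increments halve the register, and decrements of a nonzero counter double it. The guards $(\frac38,1)$ and $(0,\frac38)$ test for zero and nonzero, and untested registers have guard $(0,1)$. With $c=0$, we have $\mathrm{gap}=0$ exactly when counter 1 is unbounded.

By Lemma 2, $V(0)=1$ if the enumerated set is infinite, and $V(0)=0$ otherwise. A computable sequence converging to $V(0)$ would place the indices of infinite sets in $\Delta^0_2$, by the limit lemma. This is impossible, because that index set is $\Pi^0_2$-complete [26]. ∎
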